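# Ranks determine R²: when perfect equitability is possible

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Reshef et al. [1] proposed MIC as a statistic that uses only ranks, detects relationships of every shape, and is *equitable*: its value on a noisy functional relationship should reveal $R^2$, whatever the function. Their evidence for equitability was a one-sided bound together with simulations using uniform noise in one or both coordinates. Whether exact equitability is possible under such noise was left open in [4].

The evident obstacle is that a monotone distortion of the y-axis changes $R^2$ but not the ranks. We show that the ranks nevertheless determine the scale on which the noise was added. We prove the following:

- Suppose independent noise of unknown distribution is added to both coordinates of the graph of an unknown continuous function. If the vertical noise is atomless and its support is a bounded interval, the ranks determine the y-axis up to an affine map, and hence $R^2$. The horizontal noise is arbitrary. A second case covers Gaussian and other unbounded noise. (Theorem 1)
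- Under uniform noise, the ranks determine both axes, even for a non-functional relationship such as a circle or an X. (Theorem 2)
- A single rank statistic converges to $R^2$ for all Hölder functions and a nonparametric class of noise distributions. It also converges to 1 on noiseless curves and detects every dependence. (Theorem 3 and Corollary 3.10)
- Under uniform noise, an explicit measure of dependence equals $R^2$ on a given Lipschitz class and can be estimated from ranks with error $O(n^{-1/8})$. (Theorem 4)
- A rank statistic that has a large-sample limit at *every* distribution has the worst possible equitability on the class of *all* smooth functions with noise in both coordinates. (Theorem 5)

Perfect equitability is therefore attainable, but one must either restrict the class of functions or give up convergence outside the model. We make no claim that our statistics are efficiently computable or that the exponent $1/8$ is optimal.

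## 2 Materials and methods: definitions and earlier work

### 2.1 Rank statistics and equitability

All bivariate distributions below have continuous marginals. The *copula* of $(X,Y)$ is the distribution function of $(F_X(X),F_Y(Y))$. Copulas form a compact metric space $\mathcal C$ under the supremum norm, and $\Pi$ denotes the copula of independence.

A *rank statistic* is a sequence $T_n$ of $[0,1]$-valued functions of the ranks in an i.i.d. sample of size $n$. Its distribution depends only on the copula. If it converges in probability to a constant, that constant is its *population value*. A *measure of dependence* is a function $\mathcal C\to[0,1]$ that vanishes exactly at $\Pi$.

**Definition 2.1** ([4]). Fix a family of relationships, a strength $\Phi$ defined on it, and a score $\varphi$. The *reliable interval* at $r$ is the smallest closed interval containing the scores of all members of strength $r$. The *interpretable interval* at $d$ is the smallest closed interval containing every $r$ whose reliable interval contains $d$. The score is *perfectly equitable* if all interpretable intervals have length zero, as happens when $\varphi=\Phi$.

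### 2.2 The relationships

**Definition 2.2.** A *noisy functional relationship* is a pair
$$(X,Y)=(U+\varepsilon,\;V+\eta),\qquad V=f(U),$$
with $U,\varepsilon,\eta$ independent. Here $U$ has a density and support $[0,1]$, the function $f$ is continuous and non-constant, and $\eta$ is atomless with finite variance. We allow $\varepsilon=0$. The relationship has

- *bounded type* if the support of $\eta$ is a compact interval;
- *unbounded type* if $\eta$ has an almost everywhere positive density on $\mathbb R$, $f$ is strictly monotone near $0$, and $\varepsilon$ is light-tailed.

*Light-tailed* means that, for each $\delta>0$, $\Pr[\varepsilon\le x-\delta]/\Pr[\varepsilon\le x]\to0$ as $x\downarrow\inf\operatorname{supp}\varepsilon$. Bounded and Gaussian variables are light-tailed.

Three versions of the coefficient of determination are in use:
$$R^2=\frac{\operatorname{Var}E[Y\mid X]}{\operatorname{Var}Y},\qquad R_0^2=\rho^2(f(U),Y),\qquad R_f^2=\rho^2(f(X),Y).$$
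The first is taken relative to the regression function. The second is that of Section 6.5 of the supplement to [1], and the third is that of [5]. For the third we center $\varepsilon$ and extend $f$ by constants outside $[0,1]$. All three agree when $\varepsilon=0$, and $R_f^2\le R^2$ always.

An *arc* is the graph of a continuous, strictly monotone function on a compact interval.

**Definition 2.3.** A *noisy curve* is a pair $(X,Y)=(U+\varepsilon,V+\eta)$ with $(U,V),\varepsilon,\eta$ independent, such that

- the law $\pi$ of $(U,V)$, called the *signal*, is supported on a finite union of arcs;
- $U$ and $V$ have densities, and their supports are intervals;
- $\varepsilon$ and $\eta$ are centered uniform variables of widths $h,\ell>0$.

It is *nonresonant* if $\pi$ is singular to its translates by $(h,0)$ and by $(0,\ell)$.

Nonresonance is automatic for a circle or an X. For a sinusoid it can fail only when $h$ is a multiple of the period. A natural strength for a noisy curve is $\rho^2(U,X)\,\rho^2(V,Y)$, which for a line is the squared Pearson correlation.

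### 2.3 Earlier work

Kinney and Atwal [2] ruled out perfect equitability when the noise may depend arbitrarily on $f(X)$. As noted in [3, 4], their argument does not apply to independent noise, and it does not address approximate equitability. Nonparametric regression estimates $R^2$, but it needs the numerical y-values and gives a circle the score zero [5].

When $\varepsilon=0$, Theorem 1 concerns the identification of a transformation model, which is known under smoothness assumptions [6, 7]. When the scales of both axes are given, identification under unknown noise in both coordinates is treated in [8, 9]. In our setting the scales and the noise distributions are all unknown. The main new ingredient is the fixed-point argument of Lemma 3.6.

## 3 Proofs about equitability

### 3.1 Preliminaries

The *empirical copula* $C_n$ spreads mass $1/n$ uniformly along the diagonal of each occupied cell of the $n$-by-$n$ grid of ranks.

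**Lemma 3.1.** *(i) If two joint distribution functions differ by at most $\delta$, their copulas differ by at most $3\delta$. In particular, the copula is continuous under weak convergence.*

*(ii) There are absolute constants $c_1,c_2>0$ with $\Pr[\|C_n-C\|>t/\sqrt n]\le c_1e^{-c_2t^2}$ for all $t>0$.*

*Proof.* For (i), the marginal distribution functions also differ by at most $\delta$, and copulas are 1-Lipschitz in each variable.

For (ii), draw the sample from $C$ itself and let $H_n$ be its empirical distribution function. Then $C_n(i/n,j/n)=H_n(x_{(i)},y_{(j)})$, and these order statistics lie within $\|H_n-C\|$ of $i/n$ and $j/n$. Hence $\|C_n-C\|\le3\|H_n-C\|+4/n$. The stated tail bound holds for $\|H_n-C\|$ by [10]. □

The next lemma is the only information about the horizontal noise that the bounded case needs.

**Lemma 3.2.** *In a noisy functional relationship, if $G$ is continuous and $E[G(V)\mid X]=0$, then $G$ vanishes on $f([0,1])$.*

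*Proof.* We have $0=E[G(V)e^{itX}]=E[G(f(U))e^{itU}]\,E[e^{it\varepsilon}]$. The last factor is nonzero near $t=0$. The other factor is entire, so it vanishes identically. Thus $G(f(U))=0$ almost surely, and continuity finishes the proof. □

Write $\mathcal L\nu(z)=\int e^{zy}\,\nu(dy)$. Say that an entire function $A$ is *carried by* $[\alpha,\gamma]$ if, for every $\delta>0$,
$$|A(z)|=O\big(\exp(\max\{\alpha\operatorname{Re}z,\gamma\operatorname{Re}z\}+\delta|z|)\big).$$
We quote two classical facts from [11, Chapters I, III and V].

**Lemma 3.3.** *(i) Let $q,\nu$ be nonzero finite signed measures whose supports have convex hulls $[0,\ell]$ and $[\alpha,\gamma]$. If $\mathcal L\nu/\mathcal Lq$ is entire, then $\gamma-\alpha\ge\ell$ and the quotient is carried by $[\alpha,\gamma-\ell]$.*

*(ii) If $\sum a_kz^k/k!$ is carried by $[\alpha,\gamma]$, its Borel transform $\sum a_k\zeta^{-k-1}$ extends holomorphically to $\mathbb C\setminus[\alpha,\gamma]$.*

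Part (i) holds because the quotient has exponential type and $\mathcal Lq$ has completely regular growth, so that indicator functions add. Part (ii) is Pólya's theorem.

### 3.2 Ranks determine the R² of a noisy functional relationship

When two relationships are compared, tildes mark the objects belonging to the second. We write $S=F_X(X)$. Conditioning on $S$ is equivalent to conditioning on $X$.

**Theorem 1.** *Let two noisy functional relationships have the same copula. Suppose either that both have bounded type, or that each has one of the two types and both horizontal noises are light-tailed. Then there is an increasing affine map $b$ such that*

1. *$(S,b(Y))$ has the same law as $(\tilde S,\tilde Y)$;*
2. *$b(\eta)$ has the same law as $\tilde\eta$, up to translation.*

*In particular, the two relationships have the same $R^2$ and the same $R_0^2$.*

*Proof.* In both types $F_Y$ is strictly increasing on the support of $Y$, which is an interval. So $b=F_{\tilde Y}^{-1}\circ F_Y$ is an increasing homeomorphism between the interiors of the supports, and statement 1 holds for this $b$. Propositions 3.7 and 3.8 show that $b$ is affine and that statement 2 holds. Statement 1 then gives equality of $R^2$. Statement 2 gives equality of $R_0^2=1-\operatorname{Var}\eta/\operatorname{Var}Y$. □

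#### 3.2.1 Bounded vertical noise

After translations, $V$ has support $[0,L]$ and $\eta$ has support $[0,\ell]$, and likewise with tildes. Then $b$ is a homeomorphism from $[0,L+\ell]$ to $[0,\tilde L+\tilde\ell]$. Let $q$ be the law of $\eta$, let $Q$ be its distribution function, and let $q_v$ be the law of $v+\eta$. Define
$$\mathcal N=\{g\in C[0,L+\ell]: E[g(Y)\mid S]=0\}.$$
By Lemma 3.2, $g\in\mathcal N$ exactly when $\int g\,dq_v=0$ for all $v\in[0,L]$.

Let $\mathcal W$ be the space of finite signed measures on $[0,L+\ell]$ that annihilate $\mathcal N$. It is closed under weak limits and contains $q_v$ for all $v\in[0,L]$. Statement 1 shows that $g\in\tilde{\mathcal N}$ exactly when $g\circ b\in\mathcal N$. Writing $b_*$ for push-forward, we obtain
$$b_*\mathcal W=\tilde{\mathcal W}.\tag{1}$$

We first show that $\mathcal W$ is invariant under translation. This is a form of the approximation theorem for convolution equations of Schwartz and Malgrange [12, 13]; we prove the version we need.

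**Lemma 3.4.** *Let $\nu\in\mathcal W$.*

1. *If $\nu$ is supported on an interval shorter than $\ell$, then $\nu=0$.*
2. *Every translate of $\nu$ that is supported on $[0,L+\ell]$ belongs to $\mathcal W$.*

*Proof.* Let $\nu\ne0$, and let $[\alpha,\gamma]$ be the convex hull of its support. If $\zeta$ is a zero of $\mathcal Lq$ of order $k$, the real and imaginary parts of $y^je^{\zeta y}$ lie in $\mathcal N$ for $j<k$. Hence $A=\mathcal L\nu/\mathcal Lq$ is entire. Lemma 3.3(i) gives the first statement and shows that $A$ is carried by $[\alpha,\gamma-\ell]$.

Take $g\in\mathcal N$, extend it by zero, and put
$$G(t)=\int g(t+y)\,q(dy),\qquad H(t)=\int g(t+y)\,\nu(dy).$$
Since $G$ vanishes on $[0,L]$, we can write $G=G_1+G_2$ with supports in $[-\ell,0]$ and $[L,L+\ell]$. Then
$$\mathcal LH(z)=\mathcal Lg(z)\,\mathcal L\nu(-z)=A(-z)\mathcal LG_1(z)+A(-z)\mathcal LG_2(z).$$
The two terms are carried by $[-\gamma,-\alpha]$ and $[L+\ell-\gamma,L+\ell-\alpha]$.

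The Borel transform of $\mathcal LH$ is $\int H(t)(\zeta-t)^{-1}dt$. By Lemma 3.3(ii), it extends holomorphically across $(-\alpha,L+\ell-\gamma)$. Stieltjes inversion gives $H=0$ almost everywhere on this interval, and continuity gives $H=0$ on its closure. This includes every nonzero shift allowed in the second statement. □

**Lemma 3.5.** *We have $b(v+\ell)=b(v)+\tilde\ell$ for $v\in[0,L]$. In particular, $b(L)=\tilde L$.*

*Proof.* The measure $b_*q_v\in\tilde{\mathcal W}$ has support $[b(v),b(v+\ell)]$, so $b(v+\ell)\ge b(v)+\tilde\ell$ by Lemma 3.4. Thus $b(v)\in[0,\tilde L]$. The same argument for $(b^{-1})_*\tilde q_{b(v)}$ gives the reverse inequality. □

For $0<t<\tilde L$, put $L_t=b^{-1}(\tilde L-t)$ and define, on $[0,L_t+\ell]$,
$$\psi_t(y)=b^{-1}(b(y)+t),\qquad d_t(y)=\psi_t(y)-y.$$
Thus $\psi_t$ is a translation on the scale of the second relationship, viewed on the scale of the first. By Lemma 3.5,
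$$d_t(v+\ell)=d_t(v)\qquad\text{for }v\in[0,L_t].\tag{2}$$
By (1) and Lemma 3.4, both $\psi_t$ and $\psi_t^{-1}$ push any member of $\mathcal W$ supported in their domain to a member of $\mathcal W$.

If $\psi_t$ were not an ordinary translation, we could combine it with one to get a map with attracting fixed points. Iterating this map would produce more atomic measures than $\mathcal W$ can contain. The next lemma makes this precise.

**Lemma 3.6.** *The function $d_t$ is constant on $[0,L_t]$.*

*Proof.* Suppose not. The function $d_t$ is continuous and of bounded variation. By Banach's indicatrix theorem [14], the number of solutions of $d_t=s$ is integrable in $s$, so almost every level set is finite. Choose such a level $s$ strictly between two values that $d_t$ takes on $[0,L_t]$. Then $d_t-s$ changes sign at some $v\in(0,L_t)$. By (2), it changes sign in the same direction at $v+\ell$.

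The increasing map $\psi_t-s$ therefore has finitely many fixed points, including $v$ and $v+\ell$. Let $\sigma$ be this map or its inverse, chosen so that these two points attract from both sides. Fix $\delta>0$ small enough that the interval $J=[v-\delta,v+\ell+\delta]\subset[0,L+\ell]$ has the following properties:

- $\sigma(J)\subset J$;
- all fixed points of $\sigma$ in $J$ lie in $[v,v+\ell]$;
- $\sigma_*$ preserves the set of members of $\mathcal W$ supported on $J$.

The last property holds because $\sigma$ is a composition of $\psi_t^{\pm1}$ with a translation.

Let $y_1$ be the first fixed point to the right of $v$. The difference $\sigma(y)-y$ is negative just after $v$ and positive just before $v+\ell$, so $y_1<v+\ell$. Every orbit in $J$ is monotone and converges to a fixed point. Its limit is $v$ exactly when it starts in $[v-\delta,y_1)$.

For $|u-v|\le\delta$, the measures $(\sigma^k)_*q_u$ thus converge weakly to a probability measure $\nu_u\in\mathcal W$. This measure is supported on $\{v\}\cup[y_1,v+\ell]$, and its mass at $v$ is
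$$p_u=Q(y_1-u).$$
The combination $p_{u'}\nu_u-p_u\nu_{u'}\in\mathcal W$ has no mass at $v$. It is therefore supported on $[y_1,v+\ell]$, and so it is zero by Lemma 3.4. Its total mass is $p_{u'}-p_u$. It follows that $Q$ is constant near $y_1-v\in(0,\ell)$, which contradicts $\operatorname{supp}\eta=[0,\ell]$. □

**Proposition 3.7.** *If both relationships have bounded type, then $b$ is affine and $b_*q=\tilde q$.*

*Proof.* Let $s(t)$ be the constant in Lemma 3.6, and take $v\in[0,L_t)$. The measures $(\psi_t)_*q_v$ and $q_{v+s(t)}$ both lie in $\mathcal W$. By (2) they have the same support, of length $\ell$, and they agree near its left endpoint. By Lemma 3.4 they are equal. Since $Q$ is strictly increasing on $[0,\ell]$, this forces $\psi_t(y)=y+s(t)$ on $[v,v+\ell]$. Varying $v$ gives
$$b^{-1}(y+t)-b^{-1}(y)=s(t)\qquad\text{for all }y\in[0,\tilde L+\tilde\ell-t].$$
Hence $b^{-1}$ is affine on arbitrarily fine equally spaced grids, and so it is affine.

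Rescale so that $b$ is the identity. Then $\ell=\tilde\ell$, $\tilde q\in\mathcal W$ and $q\in\tilde{\mathcal W}$. As in Lemma 3.4, $\mathcal L\tilde q/\mathcal Lq$ and its reciprocal are entire and carried by $\{0\}$. By Hadamard's factorization the quotient is constant. Its value at $0$ is $1$, so $q=\tilde q$. □

#### 3.2.2 Unbounded vertical noise

Here we combine the derivative ratio of [6] with conditioning on extreme values, a device known in econometrics as identification at infinity [15].

**Proposition 3.8.** *If both horizontal noises are light-tailed, the two relationships have the same type. If this type is unbounded, then $b$ is affine and statement 2 holds.*

*Proof.* Absorb constants into the noises so that $f(0)=\tilde f(0)=0$. Let $Q,\tilde Q$ be the distribution functions of $\eta,\tilde\eta$. Write $P_s$ and $E_s$ for conditioning on $\{S\le s\}=\{X\le x\}$. For small $\delta>0$,
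$$\Pr[U>\delta,X\le x]\le\Pr[\varepsilon\le x-\delta],\qquad \{X\le x\}\supset\{U\le\delta/2,\ \varepsilon\le x-\delta/2\}.\tag{3}$$
Light tails therefore give $P_s[U>\delta]\to0$ as $s\downarrow0$. Hence the conditional law of $Y$ tends to that of $\eta$, and the copula determines the law of $F_Y(\eta)$. The support of this law is $[0,1]$ in the unbounded type and a proper subinterval in the bounded type. So the types agree.

Suppose both are unbounded. The limit just found gives $Q=\tilde Q\circ b$. Put $m_s=E_s|V|$. Since $E[|V|;U\le\delta/2]>0$, (3) also gives $P_s[U>\delta]=o(m_s)$. Moreover, $V$ has a single sign on $\{U\le\delta\}$ for small $\delta$. Thus, wherever $Q$ is differentiable,
$$\frac{|Q(y)-P_s[Y\le y]|}{m_s}=\frac{|E_s[Q(y)-Q(y-V)]|}{m_s}\longrightarrow Q'(y).$$
The numerator equals the corresponding numerator for the second relationship at $b(y)$.

The densities are positive almost everywhere, so $b=\tilde Q^{-1}\circ Q$ and its inverse are locally absolutely continuous. For almost every $y$ we conclude that
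$$b'(y)=\frac{Q'(y)}{\tilde Q'(b(y))}=\lim_{s\downarrow0}\frac{\tilde m_s}{m_s}.$$
The right side does not depend on $y$, so $b$ is affine. Statement 2 is the identity $Q=\tilde Q\circ b$. □

#### 3.2.3 The conditions on the support of η are needed

Theorem 1 allows the support of $\eta$ to be a compact interval or the whole line. It can fail for each other kind of support.

*A point.* If $\eta=0$, composing $f$ with any increasing homeomorphism preserves the copula.

*A set with a gap.* If the gap is longer than the range of $f$, widening it preserves the copula and sends $R^2$ to zero.

*A half-line.* Let $U$ be uniform, and let $X=U+E_1$ and $Y=U-E_2$ with $E_1,E_2$ standard exponential. Then $R_0^2=1/13$. Put $k(x)=\min\{1,\max\{0,x\}\}$. For every $c>0$, the joint density is
$$e^{y-x}(k(x)-k(y))_+=\int_0^1\alpha(x)\mathbf 1_{x>u}\;\beta(y)\mathbf 1_{y<u}\,\frac{du}{(u+c)^2},$$
where $\alpha(x)=e^{-x}(k(x)+c)$ and $\beta(y)=e^y(k(y)+c)$.

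Set $a(x)=-\log\int_x^\infty\alpha$ and $b(y)=\log\int_{-\infty}^y\beta$. Given the mixing variable $u$ in this integral, $a(X)-a(u)$ and $b(u)-b(Y)$ are independent standard exponentials. So, after an affine change of the first axis, $(a(X),b(Y))$ is another noisy functional relationship with the same copula. Its $R_0^2$ is $1-1/\operatorname{Var}b(Y)$. This tends to $1$ as $c\downarrow0$, because $b(0)=\log c$ while $b(1/2)$ stays bounded.

### 3.3 Ranks determine a union of curves and its noise levels

Lemma 3.2 fails for non-functional relationships. For uniform noise we replace it with a local differential identity.

**Proposition 3.9.** *If two noisy curves have the same copula, then $a=F_{\tilde X}^{-1}\circ F_X$ and $b=F_{\tilde Y}^{-1}\circ F_Y$ are affine.*

*Proof.* Translate so that the noises are uniform on $[0,h]$ and $[0,\ell]$ and $\min\operatorname{supp}U=0$. The joint density is
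$$m(x,y)=\pi([x-h,x]\times[y-\ell,y])/(h\ell).$$
It is continuous, and absolutely continuous in each variable. As measures,
$$h\ell\,\partial_x\partial_ym=\pi*\big((\delta_0-\delta_h)\otimes(\delta_0-\delta_\ell)\big).\tag{4}$$

The marginal densities are absolutely continuous and positive on the interiors $I_X,I_Y$ of their supports. Hence $a,b$ are $C^1$ diffeomorphisms there, and $A=1/a'$ and $B=1/b'$ are positive and locally absolutely continuous. Equality of copulas reads
$$A(x)B(y)m(x,y)=\tilde m(a(x),b(y)).\tag{5}$$
By (4), outside a closed null set both $m$ and the right side of (5) are locally a function of $x$ plus a function of $y$. Differentiating (5) there in both variables gives
$$B'(y)\,\partial_x(Am)+A'(x)B(y)\,\partial_ym=0\quad\text{a.e. on }I_X\times I_Y.\tag{6}$$

Let $Z=\{v:(0,v)\in\operatorname{supp}\pi\}$, which is finite and nonempty, and let $J=\bigcup_{v\in Z}(v,v+\ell)$. For small $x>0$, the measure $\mu_x=\pi([0,x]\times\cdot)$ is nonzero, atomless, and concentrated as close to $Z$ as we like. Also $h\ell\,m(x,y)=\mu_x[y-\ell,y]$.

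*Step 1: $B'=0$ a.e. on $J$.* Take $y_0\in J$ outside $Z\cup(Z+\ell)$. For small $x>0$ and $y$ near $y_0$, the density $m$ is positive and does not depend on $y$. By (5), $Am\to0$ as $x\downarrow0$. So $\partial_x(Am)\neq0$ for a set of such $x$ of positive measure, and (6) gives $B'=0$ a.e. near $y_0$.

*Step 2: $A'=0$ a.e. near $0$.* Otherwise, by (6) and Step 1, there are arbitrarily small $x$ for which $m(x,\cdot)$ is locally constant on $J$. For these $x$ we have $\mu_x(E)=\mu_x(E-\ell)$ for every interval $E\subset J$.

Let $2\delta$ be smaller than the spacing of $Z\cup(Z+\ell)\cup(Z-\ell)$. Choose such an $x$ with $\mu_x$ concentrated within distance $\delta$ of $Z$. For $v\in Z$,
$$\mu_x(v,v+\delta)=\mu_x(v-\ell,v-\ell+\delta),\qquad \mu_x(v-\delta,v)=\mu_x(v+\ell-\delta,v+\ell).$$
The right sides vanish unless $v-\ell\in Z$ and $v+\ell\in Z$, respectively. As $Z$ is finite, iteration shows that both left sides vanish. So $\mu_x=0$, a contradiction.

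*Step 3: propagation.* Suppose $A'=0$ a.e. on $(0,z)$, with $z\in I_X$. Then (6) gives $B'(y)\,\partial_xm=0$ a.e. for $x<z$. Since $m(0,y)=0$, it follows that $B'=0$ a.e. on the nonempty open set $\{y:m(z,y)>0\}$.

Fix a component of this set. On it $m(z,\cdot)$ is non-constant, because it vanishes at the endpoints. By continuity, $m(x,\cdot)$ is non-constant there for all $x$ near $z$. Now (6) gives $A'=0$ a.e. near $z$.

Thus $A$ is constant on all of $I_X$. The open sets $\{y:m(z,y)>0\}$ cover $I_Y$, so $B$ is constant too. □

**Theorem 2.** *The copula of a noisy curve determines its joint distribution up to increasing affine maps of the axes. Among nonresonant noisy curves it determines, up to the same maps, the signal and both noise widths. It therefore determines $\rho^2(U,X)\rho^2(V,Y)$ and, when the signal lies on the graph of a function, $R_f^2$.*

*Proof.* The first statement is Proposition 3.9. For the second, rescale so that $m=\tilde m$, keeping the normalization of that proof. Let $\pi^\ell$ be the translate of $\pi$ by $(0,\ell)$. On the half-plane $x<\min\{h,\tilde h\}$, (4) gives
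$$(\pi-\pi^{\ell})/(h\ell)=(\tilde\pi-\tilde\pi^{\tilde\ell})/(\tilde h\tilde\ell).$$
By nonresonance, both sides are Jordan decompositions. So the nonzero positive part has the same translate by $(0,\ell)$ as by $(0,\tilde\ell)$, and $\ell=\tilde\ell$. Exchanging the axes gives $h=\tilde h$. Fourier transforms then give $\pi=\tilde\pi$. □

### 3.4 Perfectly equitable rank statistics exist

Let $\mathcal Q$ be a family of noisy functional relationships or noisy curves, with a strength $\Phi:\mathcal Q\to(0,1]$. Call $\mathcal Q$ *compact* if every sequence in it has a subsequence whose laws and strengths converge to those of one of its members. Theorems 1 and 2 supply the hypothesis of the next result.

**Theorem 3.** *Suppose that members of $\mathcal Q$ with the same copula have the same strength.*

*If $\mathcal Q$ is compact, there is a continuous measure of dependence $\varphi$ equal to $\Phi$ on $\mathcal Q$. The statistic $\varphi(C_n)$ converges to $\varphi(C)$ in probability, uniformly over all copulas $C$.*

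*If $\mathcal Q$ is a countable union of compact families, there is a rank statistic for which, almost surely,*

1. *$T_n\to\Phi$ on every member of $\mathcal Q$;*
2. *$T_n\to1$ on every distribution supported on a finite union of arcs;*
3. *for all large $n$, $T_n=0$ if $X$ and $Y$ are independent, and $T_n>0$ otherwise.*

*Proof.* Write $\mathcal Q$ as an increasing union of compact families $\mathcal Q_k$. By Lemma 3.1(i) and the hypothesis, the copulas of $\mathcal Q_k$ form a compact set $\mathcal K_k$ on which $\Phi$ is a well-defined continuous function.

Call a closed subset of the unit square *monotone* if it contains no discordant pair of points, or no concordant pair. Let $\mathcal M_k$ be the set of copulas supported on a union of $k$ monotone sets. It is compact, because Hausdorff limits of monotone sets are monotone.

The sets $\{\Pi\}$, $\mathcal K_k$ and $\mathcal M_k$ are disjoint, for the following reasons.

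- A monotone set meets all but countably many vertical lines at most once. Under $\Pi$ or a member of $\mathcal K_k$, the conditional laws given the first coordinate are atomless, so monotone sets are null.
- A noisy functional relationship is dependent, by Lemma 3.2 with $G(v)=v-EV$.
- If a noisy curve had independent coordinates, the characteristic function of $\pi$ would factor. Then $\pi$ would have a density in the plane, which is impossible.

Let $\mathcal C_k$ be the union of these three sets. By Tietze's theorem there is a continuous $g_k:\mathcal C\to[0,1]$ equal to $0$, $\Phi$ and $1$ on them, respectively. Then
$$\varphi_k(C)=\min\{1,\;g_k(C)+\operatorname{dist}(C,\mathcal C_k)\}$$
has the same values on $\mathcal C_k$ and vanishes only at $\Pi$. It is uniformly continuous, so Lemma 3.1(ii) proves the first part of the theorem.

For the second part, put $\mathcal C_0=\{\Pi\}$ and $\varphi_0=0$, and define
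$$k_n=\min\{k\ge0:\operatorname{dist}(C_n,\mathcal C_k)\le n^{-1/3}\},\qquad T_n=\varphi_{k_n}(C_n).$$
The minimum exists because $C_n\in\mathcal M_n$. By Lemma 3.1(ii) and Borel–Cantelli, almost surely $\|C_n-C\|\le n^{-1/3}$ for all large $n$.

If $k$ is the least index with $C\in\mathcal C_k$, then $C$ has positive distance from the earlier sets. So eventually $k_n=k$, and $T_n\to\varphi_k(C)$. This proves statements 1 and 2 and the independent case of statement 3. If $C\ne\Pi$, then eventually $k_n\ge1$ and $C_n\ne\Pi$, so $T_n>0$. □

**Corollary 3.10.** *A single rank statistic satisfies statements 1–3, with $\Phi=R^2$, on all noisy functional relationships such that*

- *$f$ is Hölder continuous;*
- *the density $w$ of $U$ has bounded variation and is bounded away from zero on $[0,1]$;*
- *$\varepsilon$ is Gaussian or has any bounded distribution;*
- *either $\eta$ has Hölder continuous distribution and quantile functions, or $\eta$ is Gaussian and $f$ has a Hölder continuous inverse near $0$.*

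*No exponent, constant or noise distribution needs to be known.*

*Proof.* Theorem 1 applies to any two members. Define $\mathcal Q_k$ by two sets of bounds. Bound by $k$ the suprema of $|f|$ and $w$, the variation of $w$, the Hölder constants, the absolute values of bounded noises, and the absolute means and variances of Gaussian noises. Bound below by $1/k$ the Hölder exponents, $w$, the oscillation of $f$ and, for Gaussian $\eta$, its variance and the length of the interval on which $f$ is inverted.

By the theorems of Arzelà–Ascoli and Helly, every sequence in $\mathcal Q_k$ has a subsequence converging to a member of $\mathcal Q_k$. Here $f$ converges uniformly, $w$ converges in $L^1$, the noise laws converge weakly, and $\operatorname{Var}\eta$ converges.

If $p$ is the law of $\varepsilon$, then $w*p$ and $(fw)*p$ converge in $L^1$. The function $s^2/t$ is Lipschitz on $\{|s|\le kt\}$. Hence
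$$E\big[E[V\mid X]^2\big]=\int\frac{((fw)*p)^2}{w*p}$$
converges, and so does $R^2$. Thus each $\mathcal Q_k$ is compact. □

By Theorem 2, Theorem 3 also applies to nonresonant noisy curves, with strength $\rho^2(U,X)\rho^2(V,Y)$. For example, one can take any countable list of signals that each have finitely many resonant widths, together with all other widths.

### 3.5 Under uniform noise, polynomially many samples suffice

Fix $K\ge1$. Let $\mathcal U_K$ be the family of noisy functional relationships in which

- $f$ is $K$-Lipschitz and maps $[0,1]$ onto $[0,1]$;
- the density $w$ of $U$ lies between $1/K$ and $K$ on $[0,1]$;
- $\varepsilon$ and $\eta$ are uniform on $[0,h]$ and $[0,\ell]$, with $0\le h\le K$ and $1/K\le\ell\le K$.

Implied constants in this section depend only on $K$.

**Theorem 4.** *For a suitable constant $M=M(K)$, the function*
$$\varphi(C)=\min\Big\{1,\ M\|C-\Pi\|^{1/4},\ \inf_{\theta\in\mathcal U_K}\big(R^2(\theta)+M\|C-C_\theta\|^{1/4}\big)\Big\}$$
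*is a measure of dependence that equals $R^2$ on $\mathcal U_K$. Here $C_\theta$ is the copula of $\theta$. Moreover, $E|\varphi(C_n)-\varphi(C)|=O(n^{-1/8})$ uniformly over all copulas.*

The infimum is McShane's extension formula [16]. To use it we need quantitative forms of Lemma 3.2 and Theorem 1.

**Lemma 3.11.** *In a member of $\mathcal U_K$, let $G:[0,1]\to[-1,1]$ be $K$-Lipschitz. If $|E[G(V);X\le x]|\le\delta$ for all $x$, then $\sup|G|=O(\delta^{1/4})$.*

*Proof.* The function $\Psi(u)=E[G(V);U\le u]$ is $K$-Lipschitz and vanishes for $u\le0$. For $h>0$, the hypothesis says that $|\int_{x-h}^x\Psi|\le h\delta$. Summing over $x,x-h,\dots$ gives $|\int_0^x\Psi|\le(2+K)\delta$ for $0\le x\le2$. This bound is immediate when $h=0$.

If $|\Psi(u)|=\mu$ for some $u\in[0,1]$, then $\Psi$ keeps its sign and has size at least $\mu/2$ on $[u,u+\mu/(2K)]$. Hence $\sup|\Psi|=O(\delta^{1/2})$. Now $\Psi'=(G\circ f)w$, where $G\circ f$ is $K^2$-Lipschitz and $w\ge1/K$. The same argument gives $\sup|G\circ f|^2=O(\sup|\Psi|)$. □

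**Proposition 3.12.** *If two members of $\mathcal U_K$ have copulas within $\delta$, their values of $R^2$ differ by $O(\delta^{1/4})$.*

*Proof.* Let $b=F_{\tilde Y}^{-1}\circ F_Y$. The distribution functions of $(S,b(Y))$ and $(\tilde S,\tilde Y)$ differ by at most $\delta$. For $c\in\mathbb R$ and $t\in[0,\tilde\ell]$, put
$$g(y)=\mathbf 1\{(y-c)\bmod\tilde\ell\le t\}-t/\tilde\ell.$$
Then $E[g(\tilde Y)\mid\tilde S]=0$. Since $g$ has $O(1)$ jumps on the support of $\tilde Y$, we have $E[g(b(Y));X\le x]=O(\delta)$. Apply Lemma 3.11 to $G(v)=E\,g(b(v+\eta))$. We obtain $\gamma=O(\delta^{1/4})$ such that, for all $v\in[0,1]$, $c$ and $t$,
$$\big|\Pr[(b(v+\eta)-c)\bmod\tilde\ell\le t]-t/\tilde\ell\big|\le\gamma.\tag{7}$$
The same holds with the relationships exchanged. We may assume $\delta\le\gamma\le1/2$.

Take $c=b(v)$. Then (7) forces $b(v+\ell)-b(v)\ge(1-\gamma)\tilde\ell$. If $b(v+\ell)-b(v)>\tilde\ell$, then $b(v)\in[0,1]$, and the exchanged inequality gives $b^{-1}(b(v)+\tilde\ell)\ge v+(1-\gamma)\ell$. In all cases, therefore, $b(y)-b(v)\le\tilde\ell$ for $v\le y\le v+(1-\gamma)\ell$.

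Dropping the reduction modulo $\tilde\ell$ thus changes the probability in (7) by at most $\gamma$. With $t=b(y)-b(v)$ we get
$$\left|\frac{y-v}{\ell}-\frac{b(y)-b(v)}{\tilde\ell}\right|\le2\gamma\qquad\text{for }v\le y\le v+(1-\gamma)\ell.$$
Chaining $O(1)$ of these bounds from $b(0)=0$ gives $|b(y)/\tilde\ell-y/\ell|=O(\gamma)$ on $[0,1+(1-\gamma)\ell]$. This interval contains $Y$ with probability at least $1-\gamma$, so
$$E\big|b(Y)/\tilde\ell-Y/\ell\big|=O(\gamma).\tag{8}$$

Let $r(s)=E[Y/\ell\mid S=s]$, and define $\tilde r$ likewise. By (8), $\int_0^s(r-\tilde r)=O(\gamma)$ for all $s$.

Both functions are bounded and have variation $O(1)$. This is clear when $h=0$. When $h>0$, $E[V\mid X=x]$ is the $w$-weighted average $\bar f$ of $f$ on $I=[x-h,x]\cap[0,1]$. Each moving endpoint $e$ of $I$ contributes at most $w(e)|f(e)-\bar f|/\int_Iw\le K^3$ to the size of its derivative.

Integration by parts now gives $\int_0^1(r^2-\tilde r^2)=O(\gamma)$. By (8), the means and variances of $Y/\ell$ and $\tilde Y/\tilde\ell$ also differ by $O(\gamma)$. Both variances are at least $1/12$, and the claim follows. □

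*Proof of Theorem 4.* Apply Lemma 3.11 to $G(v)=v-EV$, for which $\sup|G|\ge1/2$. It shows that $\sup_x|E[Y-EY;X\le x]|$ is bounded away from zero on $\mathcal U_K$. This quantity is at most $(\operatorname{Var}E[Y\mid X])^{1/2}$, and also at most $(1+\ell)\|C_\theta-\Pi\|$. So both $R^2$ and $\|C_\theta-\Pi\|$ are bounded away from zero on $\mathcal U_K$.

Hence $\varphi$ vanishes only at $\Pi$. For large $M$, Proposition 3.12 gives $\varphi(C_\theta)=R^2(\theta)$. Finally, $|\varphi(C)-\varphi(C')|\le M\|C-C'\|^{1/4}$, so Lemma 3.1(ii) gives the rate. □

### 3.6 A rank statistic that always converges cannot be equitable on all smooth functions

The statistic of Corollary 3.10 need not converge outside its model. We now show that this cannot be repaired, even if only approximate equitability is wanted. The use of Baire's theorem to limit what is estimable is classical (see [17]), as is the use of rare large values [18].

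Let $\mathcal Q_\infty$ be the family in which $U$ is uniform, $f$ is any non-constant smooth function, and $\varepsilon,\eta$ are both uniform on $[-h,h]$ for some $h>0$.

**Theorem 5.** *Let $T_n$ be a rank statistic with a population value $\varphi(C)$ at every copula. Then there is a score $d$ such that, for every $r\in(0,1)$, some members of $\mathcal Q_\infty$ with $R^2=r$ have scores tending to $d$. The interpretable interval at $d$ is therefore $[0,1]$.*

*The same holds with $R_f^2$ in place of $R^2$, and with Gaussian noise of standard deviation $h$ in place of uniform noise.*

The hypothesis holds, for example, for MIC with $B(n)=n^\alpha$ and $0<\alpha<1/2$ [5, 19].

*Proof.* As a function of the sample, $T_n$ is bounded and locally constant away from ties. So $C\mapsto E_CT_n$ is continuous, and $\varphi$ is a pointwise limit of continuous functions on $\mathcal C$. By Baire's theorem, $\varphi$ is continuous at some $C^*$. Put $d=\varphi(C^*)$. Given $r$ and a small $p>0$, it suffices to find a member of strength $r$ whose copula is within $5p$ of $C^*$.

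By Lemma 3.1(ii), some empirical copula lies within $p$ of $C^*$. It is the law of $(U,g_0(U))$ for a piecewise linear $g_0$. Choose a smooth $g$ that is close to $g_0$ in $L^1$ and non-constant on $(p,1)$. By Lemma 3.1(i), we can arrange that the copula of $(U+\varepsilon,g(U)+\eta)$ is within $2p$ of $C^*$ for all small $h$.

Fix a nonzero smooth $\beta$ supported in $(0,p)$. Take $h$ small enough that also $\rho^2(\beta(X),\beta(U))>r$. For large $\lambda$, the function $f_1=g+\lambda\beta$ then has $R^2\ge R_f^2>r$.

Keep $h$ fixed and put $\beta_\omega(u)=\beta(u)\sin\omega u$. Given $X$, the variable $U$ has a density. By the Riemann–Lebesgue lemma, $E[\beta_\omega(U)\mid X]\to0$ boundedly as $\omega\to\infty$, while $\operatorname{Var}\beta_\omega(U)\to\frac12\int\beta^2$. Choosing first $\omega$ and then $\lambda$ large, we find that $f_0=g+\lambda\beta_\omega$ has $R_f^2\le R^2<r$.

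Both strengths vary continuously along $f_t=(1-t)f_0+tf_1$, so each takes the value $r$. Every $f_t$ equals $g$ outside $(0,p)$. Replacing $g$ by $f_t$ therefore changes the joint distribution function by at most $p$, and the copula by at most $3p$. □
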